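# Concurrent Regression of Random Distributions: Rigidity and Dimension-Free Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression between distributions is often specified rank by rank, so that the response transport map near a point depends only on the predictor potentials near that point. We determine all such regression maps for distributions on $\mathbb R^d$, $d\ge2$, without assuming continuity or measurability. The response potential must be a convex function of the rank and of the values of the predictor potentials, non-decreasing in the latter. Composition with potentials, introduced in the Kantorovich regression of Kim and Zhu, is therefore the only available mechanism. We then find the minimax prediction risk over this whole class, assuming bounded supports but no smoothness or design condition. With $p$ distributional predictors it is $n^{-3/(p+3)}$ for $p\le3$ and $n^{-2/(p+1)}$ for $p\ge3$, in every dimension $d\ge2$, up to one logarithm at $p=3$. On the real line both conclusions fail, and the minimax risk does not tend to zero.

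## 1. Introduction

When each observational unit is a probability distribution, a regression model has to turn distributions into distributions. On the real line this is commonly done rank by rank: the response quantile at a given level is a function of the predictor quantiles at that level. The models of Ghodrati and Panaretos (2022a) and Chen et al. (2026) have this form, and any increasing link function produces a valid quantile function. Borrowing a term from functional data analysis [Ramsay and Silverman, 2005], we call such models *concurrent*.

On $\mathbb R^d$, the optimal transport map from a reference measure takes the place of the quantile function [Chernozhukov et al., 2017]. A predicted map must now be the gradient of a convex function, and applying a link function to such a map usually destroys this property. Kim and Zhu (2026) avoid the difficulty by applying the link to the potential. They show that a rescaled displacement field can remain optimal only if the scaling is constant on the components of the level sets of the potential. They also give sufficient conditions for their additive model to be valid, and bound its excess risk by $O_p(n^{-1/8})$ for $d>1$ under curvature assumptions. Their work raises two questions. What are all the valid concurrent models? How well can one predict when concurrency is the only structural assumption?

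In this paper we answer both. Write $u^1,\dots,u^p$ for the convex potentials of the predictors. Theorem 3.1 shows that for $d\ge2$ every concurrent regression map has response potential

$$F\big(x,u^1(x),\dots,u^p(x)\big),$$

where $F$ is jointly convex and non-decreasing in its last $p$ arguments. A concurrent rule is free to inspect the entire germs of the potentials, yet its response potential can use only their values. If the rule sees only the transport maps, it must be affine with scalar coefficients. The restriction to values persists on arbitrarily small neighborhoods of a regular predictor (Theorem 3.3).

Because the convexity of $F$ is forced, the full concurrent class can be learned with no smoothness assumption. Theorem 4.1 gives its minimax risk, in both the Wasserstein and the Sobolev loss, with an exponent that does not depend on $d$. For $p\ge4$, least squares over all Lipschitz links attains it. For $d=1$ the same class admits no uniformly consistent estimator (Theorem 4.3). Table 1 summarizes the contrast.

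| | $d=1$ | $d\ge2$ |
|---|---|---|
| Rules using transport maps only | include every increasing link | $\nabla\psi+\sum_j a_j\nabla u^j$ |
| Rules using potentials | include arbitrary functions of $u^j(x)$ at atoms | $\nabla\{F(x,u(x))\}$ |
| Minimax risk, $p=1,2$ | order $1$ | $n^{-3/(p+3)}$ |
| Minimax risk, $p=3$ | order $1$ | $n^{-1/2}$, up to $\log n$ |
| Minimax risk, $p\ge4$ | order $1$ | $n^{-2/(p+1)}$ |

*Table 1: Concurrent regression on the line and in higher dimensions.*

Earlier theory starts from a chosen model. Examples include linear operators between tangent spaces [Chen, Lin and Müller, 2023], the push-forward by a single monotone map [Ghodrati and Panaretos, 2022b, 2023], nonparanormal responses [Park and Gaynanova, 2026], and sliced barycenters [Nguyen et al., 2026]. The sufficiency half of Theorem 3.1 is the classical composition rule for convex functions [Boyd and Vandenberghe, 2004]. The necessity half is in the spirit of the theorems of Peetre (1959) and Slovák (1988) on local operators acting on smooth functions. The closest result known to us is Lemma 3.1 of Kim and Zhu (2026), which concerns scalar multiples of a single smooth displacement field.

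## 2. Preliminary

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with diameter $D$. Fix reference probability measures $\rho_0,\rho_1,\dots,\rho_p$ on $\Omega$ whose densities are bounded above and away from zero. The measure $\rho_0$ serves the response and $\rho_j$ serves the $j$th predictor. They may be uniform, or they may be barycenters as in Kim and Zhu (2026). Let $m_j$ be the mean of $\rho_j$. Translating and dilating $\Omega$ changes none of our statements, so we assume that the first coordinate $x_1$ ranges over $(-1,2)$ on $\Omega$.

Every probability measure on $\mathbb R^d$ equals $(\nabla w)_\#\rho_j$ for a convex $w:\Omega\to\mathbb R$, unique up to a constant [Brenier, 1991; McCann, 1995]. We call $w$ its *potential*; the Kantorovich potential is $|x|^2/2-w$. The measure is supported in the closed ball $B_R$ of radius $R$ about the origin exactly when $w$ is $R$-Lipschitz. It is a point mass exactly when $w$ is affine. For a response $\nu$ we write $T_\nu$ for the transport map from $\rho_0$, so that

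$$W_2(\nu,\tilde\nu)\le\|T_\nu-T_{\tilde\nu}\|_{L^2(\rho_0)}. \tag{1}$$

Let $\mathcal X$ be the set of tuples $\boldsymbol\mu=(\mu^1,\dots,\mu^p)$ of compactly supported measures, none of which is a point mass. We identify $\boldsymbol\mu$ with its tuple $u=(u^1,\dots,u^p)$ of *centered* potentials, meaning that $\int u^j\,d\rho_j=0$. A *regression map* $\Gamma$ assigns a probability measure $\Gamma(\boldsymbol\mu)$ on $\mathbb R^d$ to each $\boldsymbol\mu\in\mathcal X$. Its potential, defined up to a constant, is written $\Gamma u$.

Inequalities and maxima $\vee$ of tuples are coordinatewise, and $F(\cdot,u)$ denotes $x\mapsto F(x,u(x))$. In the risk bounds, $c$ and $C$ are positive constants depending only on $\Omega$, $p$ and the reference measures.

## 3. Concurrent Regression

### 3.1. Operations on displacement fields

A regression map is **concurrent** if, for every open $U\subset\Omega$,

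$$u=\tilde u\ \text{ on }U\quad\Longrightarrow\quad\nabla\Gamma u=\nabla\Gamma\tilde u\ \text{ a.e. on }U. \tag{2}$$

Equivalently, $\Gamma u-\Gamma\tilde u$ is locally constant on $U$. Point masses are left out of $\mathcal X$ because a centered affine function agrees on an open set with no other centered convex function. Condition (2) cannot connect them to the remaining predictors.

**Theorem 3.1.** *Let $d\ge2$. A regression map is concurrent if and only if there is a convex function $F:\Omega\times\mathbb R^p\to\mathbb R$, non-decreasing in each of its last $p$ arguments, such that*

$$\Gamma u=F(\cdot,u)+\text{constant}\qquad\text{for all }u\in\mathcal X. \tag{3}$$

*Any two continuous functions $F$ satisfying (3) differ by a constant.*

We call $F$ the *link*. The dimension enters through the fact that two points can be joined by two disjoint arcs. The increment of $\Gamma u$ between the points can be read along either arc, and taking maxima of convex functions lets us change the predictors along one arc at a time.

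**Corollary 3.2.** *Let $d\ge2$, and suppose that the conclusion of (2) holds whenever $\nabla u=\nabla\tilde u$ a.e. on $U$. Then there are a convex function $\psi$ and constants $a_j\ge0$ such that*

$$T_{\Gamma(\boldsymbol\mu)}=\nabla\psi+\sum_{j=1}^pa_j\nabla u^j .$$

A nonlinear concurrent model for multivariate distributions must therefore use potentials. Kantorovich regression corresponds to links of the form

$$F(x,t)=\psi(x)-\sum_j f_j\big(|x|^2/2-c_j-t_j\big),$$

with centering constants $c_j$. By Theorem 3.1, such a model can be valid for all predictors only if every $f_j$ is non-decreasing and concave. This is the shape constraint on the positive branch of Kim and Zhu (2026), who used it as a sufficient condition.

### 3.2. Regular predictors

One may ask for validity only under curvature bounds, as Kim and Zhu do. Decreasing links then become possible, but no new mechanism appears. Let $\|\cdot\|_{C^{1,1}}$ be the largest of the sup norms of the coordinates of a tuple, their gradients and their weak Hessians.

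**Theorem 3.3.** *Let $d\ge2$, and let $u_0\in\mathcal X$ be of class $C^{1,1}$ with $\nabla^2u_0^j\succeq\varepsilon I$ for all $j$, where $\varepsilon>0$. Let $\mathcal N_\varepsilon$ be the set of centered tuples with $\|u-u_0\|_{C^{1,1}}<\varepsilon$. If $\Gamma$ is defined and concurrent on $\mathcal N_\varepsilon$, then there are $\varepsilon'>0$ and a function $F$ such that $\Gamma u=F(\cdot,u)+\text{constant}$ for all $u\in\mathcal N_{\varepsilon'}$.*

If Euclidean predictors $z$ are also present, both theorems apply at each value of $z$ and give a link $F(x,t,z)$.

## 4. Asymptotic Theory

We observe $n\ge2$ independent copies $(\boldsymbol\mu_i,\nu_i)$ of a pair $(\boldsymbol\mu,\nu)\sim P$. Let $\mathcal M$ consist of all pairs $(P,\Gamma)$ with the following properties.

1. The map $\Gamma$ is concurrent, and it sends tuples supported in $B_2$ to measures supported in $B_2$.
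2. Almost surely, $\boldsymbol\mu\in\mathcal X$ is supported in $B_1$, $\nu$ is supported in $B_2$, and $\operatorname E[T_\nu\mid\boldsymbol\mu]=T_{\Gamma(\boldsymbol\mu)}$.

If $V$ is the potential of $\nu$, the last identity says that $\operatorname E[V(x)-V(y)\mid u]=\Gamma u(x)-\Gamma u(y)$ for all $x,y$. The measures may be singular, and the design and the noise are otherwise arbitrary.

For a new predictor $\boldsymbol\mu$ independent of the sample, define

$$R_n^W=\inf_{\widehat\Gamma}\sup_{\mathcal M}\operatorname E\,W_2^2\big(\widehat\Gamma(\boldsymbol\mu),\Gamma(\boldsymbol\mu)\big),\qquad R_n^S=\inf_{\widehat\Gamma}\sup_{\mathcal M}\operatorname E\,\|T_{\widehat\Gamma(\boldsymbol\mu)}-T_{\Gamma(\boldsymbol\mu)}\|^2_{L^2(\rho_0)}.$$

The infima run over all estimators. The second loss is the Sobolev excess risk used by Kim and Zhu (2026).

**Theorem 4.1.** *Let $d\ge2$ and*

$$r_n=\begin{cases}n^{-3/(p+3)},&p\le3,\\ n^{-2/(p+1)},&p\ge3.\end{cases}$$

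*For $p\ne3$ we have $c\,r_n\le R_n^W\le R_n^S\le C\,r_n$. For $p=3$ the same holds with upper bound $C\,r_n\log n$.*

The support condition in $\mathcal M$ lets us take the link to be $L$-Lipschitz with $L=2+8p$ (Lemma B.1). Let $\mathcal F$ be the class of convex $L$-Lipschitz functions on $\mathbb R^{d+p}$ that are non-decreasing in the last $p$ arguments, and let

$$\widehat F\in\arg\min_{G\in\mathcal F}\ \frac1n\sum_{i=1}^n\int_\Omega\big|\nabla\{G(x,u_i(x))\}-\nabla V_i(x)\big|^2dx. \tag{4}$$

This is a convex problem, and its predictions are optimal transport maps without any projection.

**Theorem 4.2.** *Let $d\ge2$. Uniformly over $\mathcal M$, the Sobolev risk of (4) is at most $Cn^{-1/2}$ for $p\le2$, $Cn^{-1/2}\log n$ for $p=3$, and $Cn^{-2/(p+1)}$ for $p\ge4$.*

Although $\widehat F$ is a function of $d+p$ variables, the loss splits over line segments in $\Omega$, and only $p+1$ variables are active on each segment. For $p\le2$ we reach $r_n$ with a multiscale estimator, which exploits the sparsity of the second differences of a convex function. We make no claim about its computational cost.

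**Theorem 4.3.** *Let $d=1$. Then $R_n^W=R_n^S\ge c$ for all $n$ and all $p\ge1$.*

**Remark 4.4.** The multiscale argument uses the link only through covering numbers. Suppose the link is a linear combination of a fixed number of uniformly Lipschitz convex functions of the pairs $(x,t_j)$, whose coefficients are known bounded functions of Euclidean predictors. The covering bounds are then those of the case $p=1$, and the risk is $O(n^{-3/4})$ for every $p$ and $d$. This includes Kantorovich regression with mixed predictors and either sign, when the barycenters are known.

**Remark 4.5.** Theorem 4.1 treats the reference measures as known, whereas the rate of Kim and Zhu includes the estimation of barycenters. Suppose (4) is computed from convex, uniformly Lipschitz approximations $\widehat u_i,\widehat V_i$, which may depend on the whole sample. We show in Section B.1 that the bound of Theorem 4.2 then increases by at most

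$$C\operatorname E\frac1n\sum_i\big(\|\widehat u_i-u_i\|_{W^{1,1}(\Omega)}+\|\widehat V_i-V_i\|_{W^{1,1}(\Omega)}\big).$$

We do not claim that this additional term is optimal.

## Appendix A. Proofs for Section 3

### A.1. Two lemmas

Let $\Gamma$ be concurrent on $\mathcal X$. Let $\mathcal A$ be the convex set of tuples of Lipschitz convex functions with $\int u^j\,d\rho_j<0$ for all $j$. We first extend $\Gamma$ to $\mathcal A$.

For $u\in\mathcal A$ there are unique $c_\pm\in(0,\infty)^p$ for which

$$u_+=u+c_+(x_1-1)_+\qquad\text{and}\qquad u_-=u+c_-(-x_1)_+$$

are centered. Both lie in $\mathcal X$, and they agree on the connected set $\Omega\cap\{0<x_1<1\}$. After adjusting a constant, $\Gamma u_+$ on $\{x_1<1\}$ and $\Gamma u_-$ on $\{x_1>0\}$ therefore glue to a convex function, which we call $\Gamma u$. Near each point, $(u,\Gamma u)$ coincides with one of the pairs $(u_\pm,\Gamma u_\pm)$. Hence (2) holds on $\mathcal X\cup\mathcal A$.

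Write $I_{xy}(u)=\Gamma u(x)-\Gamma u(y)$.

**Lemma A.1.** *Let $d\ge2$. If $u,\tilde u\in\mathcal A$ agree at $x$ and at $y$, then $I_{xy}(u)=I_{xy}(\tilde u)$.*

*Proof.* Assume $x\ne y$. Choose a unit vector $e\perp x-y$ and put $\lambda(z)=\langle e,z-x\rangle$. For small $\eta>0$ the open arcs

$$\gamma_\pm(\tau)=(1-\tau)x+\tau y\pm\eta\tau(1-\tau)e,\qquad0<\tau<1,$$

lie in $\Omega$. There is a constant $K$ such that $\min(|z-x|,|z-y|)<K|\lambda(z)|$ on both arcs.

Let $\delta>0$ bound the Lipschitz constants of the functions $u^j-\tilde u^j$, and define $b^j=u^j+K\delta\lambda$. Then $b>u$ and $b>\tilde u$ on $\gamma_+$, while $b<u$ and $b<\tilde u$ on $\gamma_-$.

The integrals of the tuples on the segment from $u$ to $\tilde u$ are uniformly negative. By subdividing this segment, we may assume $\delta$ so small that $b$, $u\vee b$ and $\tilde u\vee b$ belong to $\mathcal A$.

Now $u\vee b$ equals $u$ in a neighborhood of $\gamma_-$ and equals $b$ in a neighborhood of $\gamma_+$. Since response potentials are continuous at $x$ and $y$, (2) gives

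$$I_{xy}(u)=I_{xy}(u\vee b)=I_{xy}(b).$$

The same argument gives $I_{xy}(\tilde u)=I_{xy}(b)$. ∎

For $k\ge2$, let $\mathcal A_k$ be the set of $u\in\mathcal A$ with $\|u^j\|_\infty<k$ and $\int u^j\,d\rho_j<-1/k$ for all $j$.

**Lemma A.2.** *Let $\mathcal B$ be $\mathcal A$, $\mathcal A_k$ or $\mathcal N_\varepsilon$, and let $U\subset\Omega$ be open and nonempty. If $G(\cdot,u)$ is constant on $U$ for each $u\in\mathcal B$, then the constant does not depend on $u$.*

*Proof.* Fix $x\ne y$ in $U$ and functions $\phi^j$ with $\phi^j(x)=0$ and $\phi^j(y)=1$. Take them affine in the first two cases, and smooth, compactly supported and centered in the third. If $\tilde u$ is close to $u$, the tuple with coordinates $u^j+\{\tilde u^j(y)-u^j(y)\}\phi^j$ lies in $\mathcal B$. It agrees with $u$ at $x$ and with $\tilde u$ at $y$. The constant is thus a locally constant function on the convex set $\mathcal B$. ∎

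### A.2. Proof of Theorem 3.1

If $F$ is convex and non-decreasing in $t$, then $F(\cdot,u)$ is convex, and (3) defines a concurrent map. We prove the converse.

*Step 1: construction of the link.* Choose $\epsilon_k\downarrow0$ so that $\Omega_k=\Omega\cap\{x_1<2-\epsilon_k\}$ satisfies $\rho_j(\Omega\setminus\Omega_k)\le1/(3k^2)$ for all $j$. Put

$$b_k(x)=2k-3k(2-x_1)/\epsilon_k,$$

and pick $y_k\in\Omega$ with $b_k(y_k)=k$.

For $u\in\mathcal A_k$, the tuple $u\vee b_k$ equals $u$ on $\Omega_k$ and exceeds it by at most $3k$ elsewhere. It therefore lies in $\mathcal A$, and its value at $y_k$ is $(k,\dots,k)$. By Lemma A.1,

$$F_k(x,u(x)):=I_{xy_k}(u\vee b_k),\qquad x\in\Omega_k,\ u\in\mathcal A_k,$$

is well defined. By (2), $\Gamma u-F_k(\cdot,u)$ is constant on $\Omega_k$.

Lemma A.2 shows that $F_{k+1}-F_k$ is constant on the domain of $F_k$. After adjusting constants, the $F_k$ combine into a function $F$ on $\{(x,u(x)):x\in\Omega,\ u\in\mathcal A\}$ that satisfies (3) for all $u\in\mathcal A$.

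*Step 2: convexity.* Let $E=(\Omega\setminus\{m_1,\dots,m_p\})\times\mathbb R^p$. Call a line in $\mathbb R^{d+p}$ *good* if its projection to $\mathbb R^d$ is a line that misses every $m_j$.

A good line lies in the graph of an affine tuple $a$ with $a^j(m_j)=-1$ for all $j$, and such a tuple belongs to $\mathcal A$. Hence $F$ is defined on all of $E$ and is convex along good lines.

Near any point of $E$ there is a linear coordinate system whose coordinate lines are all good. A finite, separately convex function is locally Lipschitz [Dacorogna, 2008, Theorem 2.31], so $F$ is continuous on $E$. Good lines are dense, and so the convexity inequality holds for any three collinear points of $E$.

It follows that $F$ is locally convex on $E$, and that each locally supporting affine function minorizes $F$ on all of $E$. The supremum of these affine functions is convex and equals $F$ on $E$. It is finite on $\Omega\times\mathbb R^p$, the convex hull of $E$. We replace $F$ by this supremum. Identity (3) persists on $\mathcal A$ by continuity in $x$.

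*Step 3: monotonicity.* Let $F$ be differentiable at $(x,t)\in E$, and take an affine $a\in\mathcal A$ with $a(x)=t$. Add $\epsilon|z_1-x_1|$ to $a^j(z)$, with $\epsilon>0$ small enough to remain in $\mathcal A$. The response potential is an affine function of $z$ plus

$$\epsilon\,\partial_{t_j}F(x,t)\,|z_1-x_1|+o(|z-x|).$$

Its convexity forces $\partial_{t_j}F(x,t)\ge0$. This holds almost everywhere and $F$ is locally Lipschitz, so $F$ is non-decreasing in $t_j$.

*Step 4: centered tuples.* Let $u\in\mathcal X$ be differentiable at $x$. Let $u_r^j$ be the supremum of the affine functions supporting $u^j$ at points within distance $r$ of $x$. Then $u_r^j=u^j$ near $x$, and as $r\to0$ the function $u^j_r$ converges uniformly on $\Omega$ to the tangent plane at $x$.

That plane has negative integral, because $u^j$ is centered and not affine. Thus $u_r\in\mathcal A$ for small $r$, and $\Gamma u-F(\cdot,u)$ is constant near $x$. This locally Lipschitz function has zero gradient almost everywhere, so it is constant.

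Finally, any function satisfying (3) on $\mathcal X$ also satisfies it on $\mathcal A$, by the construction of the extension. By Lemma A.2, two such functions differ by a constant on the dense set $E$. ∎

### A.3. Proof of Corollary 3.2

The extension to $\mathcal A$ inherits the stronger hypothesis. For $s\in[0,\infty)^p$ and $u\in\mathcal A$, the tuples $u$ and $u-s$ therefore have the same response. By Lemma A.2 and continuity, $F(x,t)-F(x,t-s)$ depends only on $s$. As a function of $s$ it is additive, continuous and nonnegative, so it equals $\langle a,s\rangle$ with $a\ge0$. Hence $F(x,t)=\psi(x)+\langle a,t\rangle$. ∎

### A.4. Proof of Theorem 3.3

*Step 1: $I_{xy}(u)$ depends only on the values and gradients of $u$ at $x$ and $y$.* Keep the notation of Lemma A.1. The function $\lambda(z)/(|z-x||z-y|)$ is bounded away from zero on the two arcs, where it has opposite signs. Composing it with a smooth step function gives a cutoff $\vartheta$ that equals $0$ near $\gamma_-$ and $1$ near $\gamma_+$, and satisfies

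$$|\nabla^i\vartheta(z)|\le K\min(|z-x|,|z-y|)^{-i},\qquad i=0,1,2.$$

Suppose $g=\tilde u-u$ and $\nabla g$ vanish at $x$ and $y$. Then $\|\vartheta g\|_{C^{1,1}}\le K'\|g\|_{C^{1,1}}$. Center $u+\vartheta g$ by subtracting multiples of a fixed bump supported away from the closed arcs. After subdividing the segment from $u$ to $\tilde u$, we may assume that the result lies in $\mathcal N_\varepsilon$. It equals $u$ near $\gamma_-$ and $\tilde u$ near $\gamma_+$, so $I_{xy}(u)=I_{xy}(\tilde u)$.

*Step 2: the gradients do not matter.* Fix $u\in\mathcal N_\varepsilon$ and $x\ne y$. Choose a linear map $a\mapsto\phi_a$ from affine tuples to smooth, compactly supported, centered tuples, with $\phi_a=a$ on an open ball $B\ni x$ and $\phi_a=0$ near $y$. The set $O=\{a:u+\phi_a\in\mathcal N_\varepsilon\}$ is open and convex. For $a\in O$, let $v_a=\Gamma(u+\phi_a)$, normalized by $v_a(y)=0$.

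Fix $z\in B$ and $a\in O$, and let $b$ be a small affine tuple. Cut $b$ off in the ball of radius $r$ about $z$, and center it with a bump in the same ball that vanishes near $z$. This gives a centered tuple $g$, equal to $b$ near $z$, with

$$\|g\|_{C^{1,1}}=O\big(|b(z)|/r^2+|\nabla b|/r\big).$$

Take $r=K(|b(z)|^{1/2}+|\nabla b|)$, with $K$ large enough, depending on $a$, that $u+\phi_a+g\in\mathcal N_\varepsilon$.

The response potential of this tuple, normalized at $y$, equals $v_a$ off the ball, whose complement in $\Omega$ is connected. By Step 1, its value at $z$ is $v_{a+b}(z)$. Convexity gives, for a unit vector $e$,

$$2v_a(z+re)-v_a(z+2re)\le v_{a+b}(z)\le\tfrac12\{v_a(z+re)+v_a(z-re)\}. \tag{5}$$

Hence $v_a(z)$ is continuous in $a$. Being convex in $z$, it is jointly continuous on $B\times O$.

If $b(z)=0$, then $r=O(|b|)$, and (5) gives $v_{a+b}(z)-v_a(z)=O(|b|)$. This improves to $o(|b|)$ when $v_a$ is differentiable at $z$. By Fubini's theorem, for almost every $z$ this differentiability holds for almost every $a$.

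Fix such a $z$ and a direction $b$ with $b(z)=0$. On almost every segment of $O$ in direction $b$, the function $a\mapsto v_a(z)$ is pointwise Lipschitz everywhere and has zero derivative almost everywhere. Its range is then an interval of measure zero, so it is constant. By continuity it is constant on every such segment.

Now let $b(x)=0$. Apply this conclusion to $b-b(z)$ and let $z\to x$. Joint continuity gives $I_{xy}(u+\phi_b)=I_{xy}(u)$ whenever $b\in O$.

We can thus make small changes to the gradient at $x$, and likewise at $y$, without changing $I_{xy}$. Together with Step 1 and subdivision, this proves the conclusion of Lemma A.1 for $u,\tilde u\in\mathcal N_\varepsilon$.

*Step 3: construction of the link.* Take disjoint closed balls $U_1,U_2\subset\Omega$ with centers $y_1,y_2$. If $\varepsilon'$ is small, every $u\in\mathcal N_{\varepsilon'}$ can be modified by centered bumps inside $U_i$ so that it takes the value $u_0(y_i)$ at $y_i$ and remains in $\mathcal N_\varepsilon$. As in Step 1 of Section A.2, this yields $F_i$ such that $\Gamma u-F_i(\cdot,u)$ is constant on $\Omega\setminus U_i$. By Lemma A.2, $F_1-F_2$ is constant over $\Omega\setminus(U_1\cup U_2)$. The two functions glue to the required $F$. ∎

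## Appendix B. Proofs for Section 4

We use the theorem of Bronshtein (1976). A class of uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^k$ has, for each $\delta>0$, a $\delta$-net in the sup norm whose cardinality $N(\delta)$ satisfies

$$\log N(\delta)\le C\delta^{-k/2}. \tag{6}$$

**Lemma B.1.** *Let $d\ge2$ and $(P,\Gamma)\in\mathcal M$. There is $F\in\mathcal F$ such that (3) holds for every $u\in\mathcal X$ with $1$-Lipschitz coordinates.*

*Proof.* Let $F$ be the link of Theorem 3.1. Take such a tuple $u$, a point $x$, and subgradients $(\xi,\lambda)\in\partial F(x,u(x))$ and $y_j\in\partial u^j(x)$. Since $\lambda\ge0$, the vector $\xi+\sum_j\lambda_jy_j$ is a subgradient of $\Gamma u$ at $x$. Its norm is therefore at most $2$.

Choose a unit vector $e\perp x-m_j$ and add $\langle e,\cdot-m_j\rangle$ to $u^j$. The new tuple lies in $\mathcal X$, has $2$-Lipschitz coordinates, and takes the same value at $x$. The subgradient above changes by $\lambda_je$. Hence $\lambda_j\le4$ and $|\xi|\le2+4p$.

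Replace $F$ by the supremum of its supporting affine functions at all these points $(x,u(x))$. ∎

A *chord* is the intersection $J$ of $\Omega$ with a line parallel to a coordinate axis. We parametrize it by arc length $s\in[0,|J|]$ and extend Lipschitz functions to its endpoints. By Fubini's theorem, $\int_\Omega|\nabla g|^2dx$ is the sum over the $d$ axes of an integral, over chords, of $\int_J(g')^2ds$.

Since $|u^j|\le D$, a link acts on $J$ through a convex $L$-Lipschitz function of $(s,t)\in[-D,D]^{p+1}$. We normalize this function to vanish at the origin. The nets in (6) can then be chosen once for all chords.

### B.1. Proof of Theorem 4.2

For $G\in\mathcal F$, let $w_G$ be the restriction of $G(\cdot,u)$ to $J$, and put $\mathcal L_J(G)=\int_J(w_G'-V')^2ds$. The functions $w_G'$ and $V'$ are monotone and uniformly bounded. Integration by parts gives

$$|\mathcal L_J(G)-\mathcal L_J(H)|=\Big|\int_J(w_G-w_H)'\,(w_G'+w_H'-2V')\,ds\Big|\le C\sup_J|w_G-w_H|. \tag{7}$$

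In particular, the minimum in (4) exists by the Arzelà–Ascoli theorem.

By (6) and (7), the uniformly bounded class $\{\mathcal L_J(G):G\in\mathcal F\}$ has sup-norm entropy at most $C\delta^{-(p+1)/2}$. Let $P_n$ denote the sample average. Symmetrization and Dudley's truncated entropy bound [Wainwright, 2019, Chapter 5] give, for $0<\epsilon<1$,

$$\operatorname E\sup_{G\in\mathcal F}|(P_n-P)\mathcal L_J(G)|\le C\Big(\epsilon+n^{-1/2}\int_\epsilon^2\delta^{-(p+1)/4}\,d\delta\Big).$$

With $\epsilon=n^{-2/(p+1)}$, the right side has the order stated in the theorem. Integrating over chords gives the same bound for the uniform deviation of the full loss in (4).

Because $\operatorname E[\nabla V\mid u]=\nabla\Gamma u$, the population excess loss of $G$ over $F$ equals $\operatorname E\int_\Omega|\nabla\{G(\cdot,u)\}-\nabla\Gamma u|^2dx$. At $G=\widehat F$ it is at most twice the uniform deviation. The density of $\rho_0$ is bounded, so the theorem follows. ∎

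For Remark 4.5, the integration by parts in (7) shows that replacing $(u,V)$ by $(\widehat u,\widehat V)$ changes $\mathcal L_J(G)$ by at most $C(\sup_J|\widehat u-u|+\sup_J|\widehat V-V|)$, uniformly in $G$. The integral of $\sup_J|g|$ over chords is at most $C(\|g\|_{L^1(\partial\Omega)}+\|\nabla g\|_{L^1(\Omega)})$. By the trace inequality this is at most $C\|g\|_{W^{1,1}(\Omega)}$, which proves the remark.

### B.2. Upper bound in Theorem 4.1

Theorem 4.2 covers $p\ge3$. For $p\le2$ we estimate a nonnegative mean vector one range of magnitudes at a time. For $m>0$ let

$$c_m(y)=\min\{(y-m)_+,\,m\},$$

applied coordinatewise to vectors. Then $y=\sum_{m\in2^{\mathbb Z}}c_m(y)$ for $y\ge0$. The corresponding decomposition of squared error is an instance of the mixture representation of proper scoring rules [Schervish, 1989].

**Lemma B.2.** *Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $Y\in[0,\infty)^N$ and $\sum_kY_k\le b$. Put $\theta(X)=\operatorname E[Y\mid X]$. Let $\mathcal G$ be a finite class containing some $g^*$ with $\max_k|g_k^*(X)-\theta_k(X)|\le\delta$ almost surely. For each $m>0$ there is an estimator $\widehat c_m$, with values in $[0,m]^N$, such that*

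$$\operatorname E|\widehat c_m(X)-c_m(\theta(X))|^2\le8\delta^2\sum_k\Pr\{\theta_k(X)>m\}+\frac{80\,mb\log|\mathcal G|}{n}.$$

*Proof.* Replace each $g(X)$ by $(g(X)-\delta)_+$ if the coordinates of that vector sum to at most $b$, and by $0$ otherwise. Now every $g$ is nonnegative with sum at most $b$, and $\theta-2\delta\le g^*\le\theta$.

Let $\Phi(y)=\int_0^yc_m$. Let $\widehat g$ minimize the sample average of the loss

$$-\sum_k\{\Phi(g_k)+c_m(g_k)(Y_k-g_k)\},$$

and set $\widehat c_m=c_m(\widehat g)$. The loss of $g$ minus the loss of $\theta$ is

$$Z_g=\sum_kA_k-\sum_k(Y_k-\theta_k)\Delta_k,\qquad\Delta_k=c_m(g_k)-c_m(\theta_k).$$

Here $A_k$ is the integral of $|\theta_k-y|$ over those $y\in[m,2m]$ that lie between $\theta_k$ and $g_k$. That interval has length $|\Delta_k|\le m$. Consequently

$$\Delta_k^2\le2A_k,\qquad A_k\le m(\theta_k+g_k),\qquad\theta_k\Delta_k^2\le8mA_k.$$

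The third inequality follows from the first when $\theta_k\le4m$, and from $A_k\ge\theta_k|\Delta_k|/2$ when $\theta_k>4m$.

By the Cauchy–Schwarz inequality, $(\sum_kY_k\Delta_k)^2\le b\sum_kY_k\Delta_k^2$. Writing $R(g)=\operatorname EZ_g=\operatorname E\sum_kA_k$, we obtain

$$|Z_g|\le4mb,\qquad\operatorname EZ_g^2\le10\,mb\,R(g).$$

With $\eta=1/(20mb)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\operatorname Ee^{-\eta Z_g}\le e^{-\eta R(g)/2}$. Summing over $\mathcal G$ and using Jensen's inequality,

$$\operatorname E\max_g\{R(g)/2-P_nZ_g\}\le\frac{\log|\mathcal G|}{n\eta}.$$

Since $P_nZ_{\widehat g}\le P_nZ_{g^*}$, it follows that $\operatorname ER(\widehat g)\le2R(g^*)+40mb\log|\mathcal G|/n$. For $g^*$ we have $A_k\le2\delta^2\mathbf 1\{\theta_k>m\}$. The inequality $\Delta_k^2\le2A_k$ completes the proof. ∎

Fix a chord $J$. For $\ell=|J|2^{-i}$, $i\ge0$, divide it into intervals $[s,s+\ell]$. Let $S_\ell(w)$ be the vector of second differences $w(s)-2w(s+\ell/2)+w(s+\ell)$ over these intervals. Add one more level, also with $\ell=|J|$, whose only coordinate is $w(|J|)-w(0)+2|J|$. Parseval's identity for the Haar basis reads

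$$\int_J(w'-\tilde w')^2ds=\sum_{\text{levels}}\ell^{-1}|S_\ell(w)-S_\ell(\tilde w)|^2. \tag{8}$$

Since $V$ is convex and $2$-Lipschitz, $Y=S_\ell(V)$ has nonnegative coordinates whose sum is at most $b=4\ell$. Its conditional mean given $X=u$ is $\theta=S_\ell(w_F)$, and

$$\sum_k\Pr(\theta_k>m)\le4\ell/m.$$

We estimate $\theta$ by $\widehat\theta=\sum_m\widehat c_m$, summed over $m\in2^{\mathbb Z}$ with $m<4\ell$. Put $e_{\ell,m}=\ell^{-1}\operatorname E|\widehat c_m-c_m(\theta)|^2$. By Minkowski's inequality,

$$e_\ell:=\ell^{-1}\operatorname E|\widehat\theta-\theta|^2\le\Big(\sum_{m<4\ell}e_{\ell,m}^{1/2}\Big)^2. \tag{9}$$

The construction of $\widehat c_m$ depends on how $\ell$ compares with $h=n^{-1/(p+3)}$.

*Fine levels, $\ell\le h$.* Apply Lemma B.2 to the whole vector, with $\mathcal G$ induced by a $\delta/4$-net of links in $p+1$ variables. By (6),

$$e_{\ell,m}\le C\Big(\frac{\delta^2}m+\frac{m\,\delta^{-(p+1)/2}}n\Big).$$

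The choice $\delta=(m^2/n)^{2/(p+5)}$ gives $e_{\ell,m}\le Cm^{(3-p)/(p+5)}n^{-4/(p+5)}$. As $p<3$, the sum in (9) and the sum over levels are both geometric. Thus

$$\sum_{\ell\le h}e_\ell\le Ch^{(3-p)/(p+5)}n^{-4/(p+5)}=Cn^{-3/(p+3)}.$$

*Coarse levels, $\ell>h$.* Apply Lemma B.2 separately to each of the at most $D/\ell$ coordinates. A coordinate involves at most three sections $t\mapsto F(s,t)$, so (6) applies with $p$ variables. Summing over the coordinates,

$$e_{\ell,m}\le C\Big(\frac{\delta^2}m+\frac{m\,\delta^{-p/2}}{n\ell}\Big).$$

The choice $\delta=\{m^2/(n\ell)\}^{2/(p+4)}$ gives $e_{\ell,m}\le Cm^{(4-p)/(p+4)}(n\ell)^{-4/(p+4)}$. By (9), $e_\ell\le C\ell^{-p/(p+4)}n^{-4/(p+4)}$, and so

$$\sum_{\ell>h}e_\ell\le Ch^{-p/(p+4)}n^{-4/(p+4)}=Cn^{-3/(p+3)}.$$

By (8), the Haar series with the estimated coefficients estimates $w_F'$ with mean squared error at most $Cr_n$, uniformly in $J$. Doing this on every chord produces a vector field whose mean squared distance to $\nabla\Gamma u$ in $L^2(\rho_0)$ is at most $Cr_n$. The field is jointly measurable when ties are broken by a fixed ordering of the nets.

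Finally, project this field onto the closed convex set of gradients of $2$-Lipschitz convex functions. The projection does not increase the error, and it defines $\widehat\Gamma(\boldsymbol\mu)$. Together with (1), this proves $R_n^W\le R_n^S\le Cr_n$. ∎

### B.3. Lower bound in Theorem 4.1

We use one family of links and two designs.

*Predictors.* Let $a=(a^1,\dots,a^p)$ be convex $1$-Lipschitz functions from $(-1,2)$ to $[0,3]$. Define

$$u^j(x)=\epsilon\{a^j(x_1)-4+c_j(x_1-1)_+\}, \tag{10}$$

where $c_j$ is chosen to center $u^j$. The $c_j$ are bounded above and away from zero, uniformly in $a$. For a small fixed $\epsilon>0$, the tuple $u$ therefore lies in $\mathcal X$ and has $1$-Lipschitz coordinates.

*Links.* Let $h=1/M$ with $M\ge2$ an integer, and let $k=(k_0,\dots,k_p)$ range over $\{1,\dots,M-1\}^{p+1}$. Fix a smooth function $\chi$ supported in $[-1/5,1/5]^{p+1}$, with $\chi(0)\ne0$ and with gradient and Hessian of norm at most $1/2$. For $\omega_k\in\{0,1\}$ put

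$$H_\omega(s,\tau)=s^2+\sum_{j=1}^pe^{\tau_j}+h^2\sum_k\omega_k\,\chi\big((s,\tau)/h-k\big).$$

The bumps have disjoint supports inside $(0,1)^{p+1}$. Hence $H_\omega$ is convex and increasing in $\tau$. On $\{\tau\ge0\}$ it satisfies $\nabla^2H_\omega\succeq I/2$ and $\partial_{\tau_j}H_\omega\ge1/2$.

Let $F_\omega(x,t)=\kappa H_\omega(x_1,\tau)$ with $\tau_j=t_j/\epsilon+4$. For a small $\kappa>0$, independent of $M$ and $\omega$, the concurrent map with link $F_\omega$ satisfies the support condition of $\mathcal M$.

*Responses.* For a predictor (10), the mean response potential is a convex function $v_\omega$ of $s=x_1$ alone. It equals $\kappa H_\omega(s,a(s))$ on $[0,1]$, and it does not depend on $\omega$ outside a compact subset of $(0,1)$. In both designs below $a$ is $C^{1,1}$, and so

$$v_\omega''\ge\frac\kappa2\{1+(a^1)''\}\qquad\text{a.e. on }(0,1). \tag{11}$$

The slopes $\alpha=v_\omega'(0+)$ and $\beta=v_\omega'(1-)$ do not depend on $\omega$, and $\beta-\alpha\ge\kappa/2$. Draw $\xi\in(0,1)$ with density $v_\omega''/(\beta-\alpha)$. Let $V$ be a function of $x_1$ whose derivative is $\alpha$ on $(0,\xi)$, is $\beta$ on $(\xi,1)$, and is $v_\omega'$ elsewhere.

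Then $V$ is convex and $2$-Lipschitz, and $\operatorname E[V'\mid a]=v_\omega'$. Each $\omega$ thus gives a member of $\mathcal M$, and the observation is a function of $(a,\xi)$ that does not involve $\omega$.

*First design.* Let $a\equiv h(k_1,\dots,k_p)$, with $(k_1,\dots,k_p)$ uniformly distributed. Each design point has probability $\pi\asymp h^p$. Set $\zeta(r)=\chi(r,0,\dots,0)$ and $\sigma=1$.

*Second design.* Let $q(r)=r^2/2$ for $|r|\le1$ and $q(r)=|r|-1/2$ otherwise. With $k$ uniformly distributed, let

$$a^1(s)=hk_1+h\,q(s/h-k_0),\qquad a^j\equiv hk_j\quad(j\ge2).$$

Each design point has probability $\pi\asymp h^{p+1}$. If $r$ is within $1/5$ of a nonzero integer, then $q(r)$ is at distance at least $3/10$ from the integers. If $|r|\le1/5$, then $q(r)\le1/50$. The graph of $a$ therefore meets the support of the $k$th bump and of no other. Set $\zeta(r)=\chi(r,r^2/2,0,\dots,0)$ and $\sigma=h$.

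*Testing.* In either design, switching $\omega_k$ from $0$ to $1$ affects exactly one design point. There it adds

$$g(s)=\kappa h^2\zeta(s/h-k_0)$$

to $v_\omega$. This function is supported in $J_k=[hk_0-h/5,\,hk_0+h/5]$, and it satisfies $\int(g')^2\asymp h^3$ and $\int(g'')^2\le Ch$. By (11), $v_\omega''\ge c/\sigma$ on $J_k$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the two laws of $(a,\xi)$ satisfy

$$\mathrm{KL}\le C\pi h\sigma.$$

Let $\bar\rho$ be the first marginal of $\rho_0$; its density is bounded away from zero on $[0,1]$. Given an estimator, let $\widehat Q$ be the monotone map from $\bar\rho$ to the first marginal of $\widehat\Gamma(\boldsymbol\mu)$. Passing to first marginals does not increase $W_2$, so

$$W_2^2\big(\widehat\Gamma(\boldsymbol\mu),\Gamma(\boldsymbol\mu)\big)\ge c\int_0^1(\widehat Q-v_\omega')^2ds.$$

Distinct indices $k$ correspond to distinct design points or to disjoint intervals $J_k$. Averaging over $\omega$ as in Assouad's lemma, and using $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ [Tsybakov, 2009, Chapter 2], we get

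$$R_n^W\ge c\,h^{-(p+1)}\,\pi h^3\exp(-Cn\pi h\sigma).$$

In the first design take $h\asymp n^{-1/(p+1)}$, which gives $R_n^W\ge ch^2\asymp n^{-2/(p+1)}$. In the second take $h\asymp n^{-1/(p+3)}$, which gives $R_n^W\ge ch^3\asymp n^{-3/(p+3)}$. The larger of the two rates is $r_n$. ∎

### B.4. Proof of Theorem 4.3

Here $\Omega=(-1,2)$ and (1) is an equality. Write $w=u^1$. For a Lipschitz function $g:\mathbb R\to[-1,1]$ and $K\ge2\operatorname{Lip}(g)$, let $T_{\Gamma(\boldsymbol\mu)}(x)$ be the truncation to $[-1,1]$ of

$$Kw'(x)+g\big(w(x)-xw'(x)\big).$$

We have $xw'(x)-w(x)=w^*(w'(x))$ almost everywhere, where $w^*(y)=\sup_{z\in\Omega}\{zy-w(z)\}$ is $2$-Lipschitz. The displayed expression is therefore a non-decreasing function of $w'(x)$, and hence of $x$. It defines a concurrent regression map whose responses are supported in $B_1$.

Use the predictors (10) with $a^1$ constant and uniformly distributed over $2n$ values in $[0,1]$, and with the other $a^j$ fixed. Let $\nu=\Gamma(\boldsymbol\mu)$. Give $g$ independent uniform signs at the $2n$ points $\epsilon(a^1-4)$, interpolate linearly between them, and extend by constants.

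Choose one $K$ large enough for all sign patterns. Then $T_\nu$ equals the sign attached to $a^1$ on $(-1,1)$, and it equals $1$ on $(1,2)$. With probability at least $1/2$, the value of $a^1$ for the new predictor does not occur in the sample, and its sign is then independent of the data. Every estimator therefore has average risk at least $\rho_0((-1,1))/2$. ∎
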